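# Zero Order Stochastic Optimization of Factorized Models: The Critical Stepsize Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the two point method for stochastic weakly convex optimization is stable on blind deconvolution, one of its standard test problems, and more generally on robust recovery of a $d_1\times d_2$ matrix of rank $r$. With stepsizes $at^{-p}$, the stochastic subgradient method has bounded iterates for every $p\in(0,1)$. We prove that the two point method has bounded iterates if and only if $p>1/2$. Its objective values are bounded above a critical exponent and unbounded below it. This exponent depends only on $r$ and $|d_1-d_2|$, and it equals $1/4$, $2/7$, $1/3$, $2/5$ or $1/2$. We also find the exact almost sure growth exponents.

## 1 Introduction

We are concerned with the robust low rank recovery problem

$$
\min_w\ f(w):=\frac1m\sum_{i=1}^m F(w;i),\qquad F(w;i)=\big|\langle A_i,XY^\top\rangle-b_i\big| . \tag{1}
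$$

Here $w=(X;Y)$ stacks $X\in\mathbb R^{d_1\times r}$ on top of $Y\in\mathbb R^{d_2\times r}$, and $1\le r\le\min\{d_1,d_2\}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. We assume that

1. there is $\mu>0$ with $\frac1m\sum_i|\langle A_i,W\rangle|\ge\mu\|W\|_*$ for all $W$ of rank at most $r$;
2. every $b_i$ is nonzero, and $\sum_i\operatorname{sign}(b_i)A_i\neq0$.

Blind deconvolution is the case $r=1$, $A_i=u_iv_i^\top$.

With $\rho=\max_i\|A_i\|_{\rm op}$, the function $f+\frac\rho2\|\cdot\|^2$ is convex. Progress of a method with stepsizes $\alpha_t$ is therefore usually measured [4] through the Moreau envelope:

$$
e_\tau(w)=\min_z\Big\{f(z)+\frac{\|w-z\|^2}{2\tau}\Big\},\qquad e=e_{1/(2\rho)},\qquad
\mathcal E_T=\frac{\sum_{t\le T}\alpha_t\|\nabla e(w_t)\|^2}{\sum_{t\le T}\alpha_t}.
$$

Kungurtsev and Rinaldi [9] built a derivative free method for weakly convex problems on the two point estimate of [7], and tested it on blind deconvolution. Their bound, like the first order one in [4], is of order $(1+\sum\alpha_t^2)/\sum\alpha_t$. It tends to zero for $\alpha_t=at^{-p}$ and any $p\in(0,1)$. However, the proof uses a uniform bound on the second moment of the estimate, and the later analysis in [11] uses globally Lipschitz samples. Problem (1) is neither globally Lipschitz nor coercive. It is thus natural to ask for which stepsizes the method is stable on it, and whether they are the same as for the subgradient method.

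To our knowledge this question has not been considered. First order analyses commonly assume bounded iterates or enforce them by a regularizer [5, 8]. For the deterministic subgradient method in robust recovery, boundedness is studied in [3] with steps of order $1/t$. Mean square stability of zero order methods with constant steps on quadratic models is studied in [15].

The closest work concerns symmetry. Gradient flow conserves $X^\top X-Y^\top Y$ [6]. Ziyin et al. [16, 17] showed that noise moves this matrix through a second order term, and that minibatch noise balances the factors while isotropic noise need not. That mechanism is our starting point.

We show that the answer is governed by the integer $\iota$ and the exponent $p_*$ given by

$$
\iota=\max_{k\in\{0,\dots,r\}}\big\{(d_1-d_2)(2k-r)+2k(r-k)\big\},\qquad p_*=\frac{2}{8-\min\{\iota,4\}}. \tag{2}
$$

| Shape | $\iota$ | $p_*$ |
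|---|---|---|
| $r=1$, $d_1=d_2$ | $0$ | $1/4$ |
| $r=1$, $\lvert d_1-d_2\rvert=1$ | $1$ | $2/7$ |
| $r=1$, $\lvert d_1-d_2\rvert=2$; or $r=2$, $\lvert d_1-d_2\rvert\le1$ | $2$ | $1/3$ |
| $r=1$, $\lvert d_1-d_2\rvert=3$ | $3$ | $2/5$ |
| all others | $\ge4$ | $1/2$ |

Almost surely, the objective values are bounded if $p>p_*$ and unbounded if $p<p_*$. This holds however small $a$ is, and even if the method starts at a global minimizer. In the last row, which includes every $r\ge3$, we also get $\mathcal E_T\to\infty$ for $p<1/2$. The subgradient method has $\mathcal E_T\to0$ for every $p\in(0,1)$, so giving up subgradients can cost more than a constant factor.

Section 2 describes the algorithm and the law of one step. Section 3 proves the main theorem. Section 4 treats the test problem of [9], the subgradient method and a remedy, and Section 5 concludes.

## 2 Two Point Steps and the Balance Matrix

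The scheme of [9], with no regularizer, reads as follows on (1).

> **Algorithm 1.** Input: $w_1$, $a>0$, $p\in(0,1)$. For $t=1,2,\dots$
>
> **Step 1)** Draw independently $i$ uniform in $\{1,\dots,m\}$ and standard Gaussian matrices $Z_1,Z_2$.
>
> **Step 2)** Put $\alpha_t=at^{-p}$ and $\tilde w=w_t+\alpha_t^2Z_1$.
>
> **Step 3)** Put $\displaystyle w_{t+1}=w_t-\alpha_t\,\frac{F(\tilde w+\alpha_t^3Z_2;i)-F(\tilde w;i)}{\alpha_t^3}\,Z_2$.

**Conventions.** All estimates are for large $t$ and are uniform in the current point. The symbol $\tilde O$ hides constants and powers of $\log t$. A quantity is *negligible* if it is $O(t^{-l})$ for every $l$, and "w.h.p." means outside an event of negligible probability.

From some time $t_0$ on, we skip each step with $\max\{\|Z_1\|,\|Z_2\|\}>\log t$. The modified run equals the original one with probability tending to one as $t_0\to\infty$. It therefore suffices to prove our almost sure statements for the modified run. Skipping changes the Gaussian moments below by negligible amounts.

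When discussing one step we drop $t$. We write $D=w_{t+1}-w_t$, use $\Delta$ for the increment of any function of $w$, and let $\mathbb E$ be conditional on the past.

Put $\chi=d_1-d_2$ and

$$
J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad \Gamma_i=\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix},\quad c_i(w)=\tfrac12\langle w,\Gamma_iw\rangle-b_i,\quad g_i=\Gamma_iw,
$$

so that $F(w;i)=|c_i(w)|$. Define

$$
B(w)=w^\top Jw=X^\top X-Y^\top Y,\quad S=\|w\|^2,\quad N=S-\|B\|_*,\quad q=\tfrac1m\textstyle\sum_i\|g_i\|^2 .
$$

Assumption 1, applied to rank one matrices, gives $\mu^2S\le q\le\rho^2S$. Since $J\Gamma_i=-\Gamma_iJ$,

$$
B(w+E)=B(w)+\mathcal L(E)+B(E),\qquad \mathcal L(E):=w^\top JE+E^\top Jw,\qquad \mathcal L(g_i)=0 . \tag{3}
$$

Right multiplication by an orthogonal matrix commutes in law with the algorithm. In a one step computation we may thus take $B=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r)$. With $x_j,y_j$ the columns of $X,Y$, put $P_j=\|x_j\|^2+\|y_j\|^2$. Then

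$$
P_j-|\lambda_j|=2\min\{\|x_j\|^2,\|y_j\|^2\},\qquad \textstyle\sum_j(P_j-|\lambda_j|)=N. \tag{4}
$$

We also recall the exponential form of Azuma's inequality. If $M_j$ are martingale differences with predictable bounds $|M_j|\le v_j$, then for $u,x>0$,

$$
\mathbb P\Big(\exists\, l:\ \textstyle\sum_{j\le l}(M_j-uv_j^2)\ge x\Big)\le \exp(-2ux). \tag{5}
$$

**Lemma 1.** *The following hold.*

(a) $\|D\|=\tilde O(\alpha\sqrt{1+S})$ *and* $\|\Delta B\|=\tilde O(\alpha(1+S))$.

(b) *If $z=(X';Y')$ and $\|w-z\|^2=O(1+S)$, then*
$$\mathbb E\langle w-z,D\rangle\le-\alpha\big[f(w)-f(z)-\rho\|(X-X')(Y-Y')^\top\|_*\big]+\tilde O(\alpha^3(1+S)).$$

(c) $\mathbb E\Delta B=\alpha^2\big(\chi qI+2\,\mathbb EB(g_i)\big)+\tilde O(\alpha^3(1+S))$.

(d) *For symmetric $M,M'$ of bounded norm,*
$$\mathbb E\langle M,\Delta B\rangle\langle M',\Delta B\rangle=4\alpha^2q\langle wM,wM'\rangle+\tilde O(\alpha^3(1+S)^2).$$

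*Proof.* Fix $i$, write $g=g_i$ and $Z=Z_2$, and set
$$h=-\alpha^{-2}\big(|c_i(\tilde w)+\alpha^3\langle g,Z\rangle|-|c_i(\tilde w)|\big).$$
As $c_i$ is quadratic, $D=hZ+\tilde O(\alpha^3)$ on a step that is not skipped. If $g=0$ then $h=0$, and the estimates below are trivial. Otherwise let $\zeta=\langle g,Z\rangle/\|g\|$. Then $|h|\le\alpha\|g\||\zeta|$, which gives (a).

The last inequality is an equality unless $|c_i(\tilde w)|<\alpha^3\|g\||\zeta|$. That event forces $|c_i(w)+\alpha^2\langle g,Z_1\rangle|=\tilde O(\alpha^3\|g\|+\alpha^4)$, so its probability is $\tilde O(\alpha+\alpha^2/\|g\|)$. Hence

$$
\mathbb E\big|h^2-\alpha^2\langle g,Z\rangle^2\big|=\tilde O(\alpha^3(1+S)). \tag{6}
$$

The variable $h$ depends only on $(Z_1,\zeta)$. By (3) it is independent of the centered Gaussian matrix $\mathcal L(Z)$. Parts (c) and (d) now follow from (3), (6) and the identities
$$\mathbb E\langle g,Z\rangle^2B(Z)=\chi\|g\|^2I+2B(g),\qquad \langle M,\mathcal L(Z)\rangle=2\langle JwM,Z\rangle .$$

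Finally, $\mathbb E[hZ\mid i]=-\alpha\theta_ig_i$ with $|\theta_i|\le1$. Unless $|c_i(w)|=\tilde O(\alpha^2(1+S))$, the number $\theta_i$ differs negligibly from $\operatorname{sign}c_i(w)$. So in all cases $\theta_ic_i(w)\ge|c_i(w)|-\tilde O(\alpha^2(1+S))$. We obtain (b) by averaging over $i$ the inequality
$$|c_i(z)|\ge\theta_i\big[c_i(w)+\langle g_i,z-w\rangle+\langle A_i,(X-X')(Y-Y')^\top\rangle\big].\qquad\square$$

Fix $k$ attaining the maximum in (2), and define
$$H(w)=\sum_{j\le k}\lambda_j-\sum_{j>k}\lambda_j=\max_{U'}\langle U',B(w)\rangle,$$
where $U'$ ranges over symmetric orthogonal matrices of trace $2k-r$. At the current point the maximum is attained by $U=\operatorname{diag}(I_k,-I_{r-k})$. Put
$$G(E)=H(w+E)-\langle U,B(w+E)\rangle\ge0 .$$

**Lemma 2.** (a) *We have $N\le2\|XY^\top\|_*$. Moreover, there is $z=(X';Y')$ with $X'Y'^\top=(X-X')(Y-Y')^\top=0$ such that $N(w')\le2\|w'-z\|^2$ for all $w'$, with equality at $w'=w$.*

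(b) *For standard Gaussian $Z$ and real $h$, $\ \mathbb EG(hZ)\ge2k(r-k)h^2$.*

*Proof.* (a) The Powers–Størmer inequality [12] states that $\|Q_1^{1/2}-Q_2^{1/2}\|^2\le\|Q_1-Q_2\|_*$ for positive semidefinite $Q_1,Q_2$. With $Q_1=X^\top X$ and $Q_2=Y^\top Y$ it gives
$$N\le2\|Q_1^{1/2}Q_2^{1/2}\|_*=2\|XY^\top\|_*.$$
Let $\Pi$ project onto the nonnegative eigenspace of $B$, and take $z=(X\Pi;Y(I-\Pi))$. For $w'=(X'';Y'')$,
$$N(w')\le\|w'\|^2-\langle2\Pi-I,B(w')\rangle=2\|X''(I-\Pi)\|^2+2\|Y''\Pi\|^2\le2\|w'-z\|^2,$$
with equalities at $w$.

(b) The matrix $B$ has simple eigenvalues on an open set of points $w$ of full measure. There $H$ is smooth. Second order perturbation of eigenvalues, with $\mathbb E\mathcal L(Z)_{jl}^2=P_j+P_l$ for $j\ne l$, gives
$$\tfrac12\operatorname{tr}\nabla^2H=\chi(2k-r)+2\sum_{j\le k<l}\frac{P_j+P_l}{\lambda_j-\lambda_l}\ge\iota .$$
The function $H+\|\cdot\|^2$ is a maximum of convex quadratics, so the singular part of the distributional Laplacian of $H$ is nonnegative. That Laplacian is therefore at least $2\iota$, and $\mathbb EH(w+hZ)\ge H(w)+\iota h^2$. It remains to subtract $\mathbb E\langle U,B(w+hZ)\rangle=H(w)+\chi(2k-r)h^2$. $\square$

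The step $D$ is not Gaussian and $H$ is not smooth, so Lemma 2(b) does not apply directly. The next result transfers it, with no assumption on eigenvalue gaps.

**Lemma 3.** *There is a random variable $\xi\le\Delta H$ with $\xi=\tilde O(\alpha(1+S))$,*
$$\mathbb E\xi=(\iota-2)\alpha^2q+\tilde O(\alpha^3(1+S)),\qquad \mathbb E|\xi-\langle U,\Delta B\rangle|=O(\alpha^2(1+S)).$$
*In particular $\xi$ may replace $\langle U,\Delta B\rangle$ in Lemma 1(d), and $\mathbb E\xi^2=4\alpha^2qS+\tilde O(\alpha^3(1+S)^2)$.*

*Proof.* Keep the notation of Lemma 1, with $g\ne0$, and let $\ell=\log t$. Put $Z'=Z+(\zeta'-\zeta)g/\|g\|$, where $\zeta'$ is a new standard normal variable. Then $Z'$ is standard Gaussian and independent of $h$.

Let $U'$ attain $H(w+hZ')$ and put $M=U'-U$. For every $E$ we have $G(E)\ge\langle M,B(w+E)\rangle$, with equality at $E=hZ'$. We use this twice, on the event $\|Z\|,\|Z'\|\le\ell$.

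First, $\mathcal L(Z-Z')=0$ and $\|gM\|\le\rho\|wM\|$. Since $|h|\le\alpha\|g\||\zeta|$,
$$G(hZ)\ge G(hZ')+h^2\langle(Z-Z')M,J(Z+Z')\rangle\ge G(hZ')-\tilde O(\alpha)\,|h|\,\|wM\| .$$

Second, for each signed coordinate matrix $v$,
$$G(h(Z'+v/\ell))\ge\frac{2h}{\ell}\langle JwM,v\rangle-Ch^2 .$$
Choosing the best $v$ gives
$$|h|\,\|wM\|\le C\ell\Big(h^2+\sum_vG(h(Z'+v/\ell))\Big).$$

A shift by $v/\ell$ changes the Gaussian density by a bounded factor on the ball of radius $\ell$. On our event, each term of the sum therefore has expectation at most $C\,\mathbb EG(hZ')$. The function $G$ is $O(1+\sqrt S)$-Lipschitz between $D$ and $hZ$, and $G(E)\le C\|E\|(\|w\|+\|E\|)$ controls the excluded event. Hence, by Lemma 2(b) and (6),
$$\mathbb EG(D)\ge(1-\tilde O(\alpha))\,\mathbb EG(hZ')-\tilde O(\alpha^3(1+S))\ge2k(r-k)\alpha^2q-\tilde O(\alpha^3(1+S)).$$

Now $\Delta H=\langle U,\Delta B\rangle+G(D)$ and $|\langle U,B(g_i)\rangle|\le\|g_i\|^2$. Choose $\vartheta\in[0,1]$ with $\vartheta\,\mathbb EG(D)=\min\{\mathbb EG(D),2k(r-k)\alpha^2q\}$, and set
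$$\xi=\langle U,\Delta B\rangle+\vartheta G(D)-2\alpha^2\big(q+\mathbb E\langle U,B(g_i)\rangle\big).$$
The claims follow from Lemma 1. $\square$

## 3 Stability of the Derivative Free Algorithm

The guiding heuristic is that a large $S_t$ behaves like a squared Bessel process of dimension $\iota-2$, run with the clock $\sum\alpha_t^2q_t$. The term $2k(r-k)$ reflects the eigenvalue repulsion known from Wishart processes [2]. The proofs use no diffusion limit. They rely on power type Lyapunov functions, in the manner of Lamperti [10].

We first bound $N$ and $f$ in terms of $\alpha S$. The starting point is a variant of the envelope recursion of [4].

**Lemma 4.** *Let $0<\tau'\le\tau\le1/(2\rho)$ with $\tau-\tau'\le\alpha/4$, and let $v=\tau\nabla e_\tau(w)$. Then*
$$e_{\tau'}(w+D)\le e_\tau(w)-\frac{\alpha\|v\|^2}{8\tau\tau'}+\frac{\langle v,D-\mathbb ED\rangle+\tilde O(\alpha^2(1+S))}{\tau'} .$$

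*Proof.* The proximal point $z=w-v$ satisfies $f(w)-f(z)\ge\|v\|^2/(2\tau)$. Thus $\|v\|^2=O(1+S)$, and Lemma 1(b) gives
$$\mathbb E\langle v,D\rangle\le-\alpha\|v\|^2/(4\tau)+\tilde O(\alpha^3(1+S)).$$
Now expand the right side of $e_{\tau'}(w+D)\le f(z)+\|v+D\|^2/(2\tau')$. $\square$

**Lemma 5.** *There is a constant $K$ such that, almost surely, $N_t+f(w_t)\le K+\tilde O(\alpha_tS_t)$ for all large $t$.*

*Proof.* Take $z$ from Lemma 2(a). We have $f(z)=f(0)$ and $f(w)\ge\mu N/2-f(0)$. Lemma 1 then gives

$$
N_{t+1}\le(1-2\mu\alpha_t)N_t+8\alpha_tf(0)+M_t+\tilde O(\alpha_t^2(1+S_t)), \tag{7}
$$

with martingale differences satisfying $M_t^2=\tilde O(\alpha_t^2(1+S_t)N_t)$.

Put $\beta=1+\|B\|_*$, so that $1+S=\beta+N$, and let $K_1=2+16f(0)/\mu$. While $N>K_1\beta$, (7) gives $\mathbb E\Delta N\le-\mu\alpha$. Since $N\ge0$ and $\sum\alpha_t=\infty$, there are almost surely arbitrarily late times $t$ with $N_t\le K_1\beta_t$.

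From such a time, run a window of $\lceil\log^2t/\alpha_t\rceil=o(t)$ steps, stopping if $1+S$ exceeds $(2K_1+2)\beta_t$. By Lemma 1(a), (c) and Azuma's inequality, w.h.p. $\beta=(1+o(1))\beta_t$ throughout. For $l$ in the window put $\pi_j=\prod_{j<j'<l}(1-\mu\alpha_{j'})$. Unrolling (7),
$$N_l\le\pi_{t-1}N_t+\frac{8f(0)}\mu+\tilde O(\alpha_t\beta_t)+\sum_{t\le j<l}\pi_j(M_j-\mu\alpha_jN_j).$$
By (5), with $1/u=\tilde O(\alpha_t\beta_t)$ and $x=(\log^2t)/u$, the last sum is w.h.p. at most $\tilde O(\alpha_t\beta_t)$, for all $l$ at once.

So w.h.p. the stop does not occur, and the window ends with $N\le8f(0)/\mu+\tilde O(\alpha\beta)\le K_1\beta$. We can then start another window. The total failure probability tends to zero with the starting time. Hence almost surely, for all large $t$, we have $N_t\le K_1+\tilde O(\alpha_t\beta_t)$, and $\beta$ changes by a factor $1+o(1)$ over any $O(1/\alpha_t)$ steps.

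To bound $f$ we let the envelope parameter shrink, in the spirit of last iterate analyses [14]. Fix $t$, and put $t'=t-\lfloor1/(\rho\alpha_t)\rfloor$ and $\tau_j=\alpha_t(t-j+1)/4$. Sum Lemma 4 with $(\tau,\tau')=(\tau_j,\tau_{j+1})$ over $t'\le j<t$, stopping if $1+S>C\beta_{t'}$. By the first part, this stop occurs for only finitely many $t$.

We have $\tau_j\le2\tau_{j+1}$ and $\sum1/\tau_j=\tilde O(1/\alpha_t)$. Inequality (5), with $u,x$ as before, absorbs the martingale into the negative terms. Thus w.h.p.
$$e_{\tau_t}(w_t)\le e_{\tau_{t'}}(w_{t'})+\tilde O(\alpha_t\beta_{t'})\le f(0)+\rho N_{t'}+\tilde O(\alpha_t\beta_{t'}),$$
where the second inequality uses Lemma 2(a) and $\tau_{t'}\ge1/(4\rho)$. Finally, $f(w-v)\ge f(w)-\rho\sqrt S\|v\|-\frac\rho2\|v\|^2$ implies $f(w_t)\le e_{\tau_t}(w_t)+\rho^2\tau_tS_t$. $\square$

Call a time $t$ *regular* if $N_t\le K+\sqrt{\alpha_t}\,S_t$. Almost surely all large times are regular. At such times we can track $S$ by a smoothed nuclear norm of $B$.

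**Lemma 6.** *For each small $\varepsilon>0$ there are $L\ge1$ and a smooth function $R$ of $B$, with $L+\|B\|_*\le R\le C(L+S)$, such that at large regular times*
$$R=L+S+O(\varepsilon R),\qquad\Delta R=\tilde O(\alpha R),\qquad\mathbb E\Delta R=\alpha^2q\,\delta_R+\tilde O(\alpha^3R),$$
$$\mathbb E(\Delta R)^2=4\alpha^2q\,(S+O(\varepsilon R))+\tilde O(\alpha^3R^2),\qquad\mathbb E\,\xi\Delta R=4\alpha^2q\,(H+O(\varepsilon R))+\tilde O(\alpha^3R^2).$$
*Here $-C\le\delta_R\le\bar s(\iota-2)+C\varepsilon$ for some $\bar s\in[0,1]$, and $\bar s=1$ if $S\ge L$. The constants in $C$ and $O(\cdot)$ do not depend on $\varepsilon$, while those in $\tilde O(\cdot)$ may.*

*Proof.* Since $\int_0^\varepsilon dx/x=\infty$, there is a smooth even convex $\psi$ with $\psi(x)=|x|$ for $|x|\ge\varepsilon$ and $|x|\psi''(x)\le\varepsilon$. It satisfies $|x|\le\psi\le|x|+\varepsilon$ and $0\le\psi-x\psi'\le\varepsilon$. Let $C_\varepsilon=1+\max\psi''$ and
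$$\varrho=(L^2+\|B\|^2)^{1/2},\qquad R=L+\varrho\operatorname{tr}\psi(B/\varrho).$$
Choose $L$ so that $C_\varepsilon N\le\varepsilon\varrho$ at all large regular times. Then $\varrho\asymp R\asymp L+S$, and the first two estimates follow.

Put $s_j=\psi'(\lambda_j/\varrho)$ and $\bar s=\max_j|s_j|$. If $S\ge L$, then $\max_j|\lambda_j|\ge\varepsilon\varrho$, so $\bar s=1$. Let
$$\psi_{jl}=\frac{s_j-s_l}{\lambda_j-\lambda_l}\in[0,C_\varepsilon/\varrho],$$
read as a derivative when $\lambda_j=\lambda_l$. The divided difference formula for derivatives of matrix functions [1, Ch. V] gives

$$
\nabla R=\operatorname{diag}(s_j)+O(\varepsilon),\qquad\nabla^2R[E,E]=\sum_{j,l}\psi_{jl}E_{jl}^2+O(\varepsilon\|E\|^2/\varrho).
$$

The error terms come from differentiating $\varrho$, and each carries a factor $\psi-x\psi'$, $x\psi''$ or $x^2\psi''$ with $|x|\le1$. The third derivatives are at most a constant, depending on $\varepsilon$, times $\varrho^{-2}$.

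By (4), $\sum s_j^2P_j=S+O(\varepsilon R)$ and $\sum U_{jj}s_jP_j=H+O(\varepsilon R)$. Lemmas 1(d) and 3 then give the second moments. Taylor's formula and Lemma 1(c), (d) give the mean, with

$$
q\,\delta_R=q\Big[\chi\sum_js_j+\sum_{j\le l}\psi_{jl}(P_j+P_l)+O(\varepsilon)\Big]+2\,\mathbb E\sum_js_jB(g_i)_{jj}. \tag{8}
$$

We bound the bracket first. If $\lambda_j,\lambda_l$ have opposite signs, then $\psi_{jl}(|\lambda_j|+|\lambda_l|)=|s_j-s_l|$. If they have the same sign, the left side exceeds $|s_j-s_l|$ by $2\psi_{jl}\min\{|\lambda_j|,|\lambda_l|\}\le2\varepsilon$. Also $\psi_{jl}N\le\varepsilon$. The bracket therefore equals
$$\chi\sum_js_j+\sum_{j<l}|s_j-s_l|+O(\varepsilon).$$
The main part is convex on the cube $[-\bar s,\bar s]^r$, and its largest value at a vertex is $\bar s\iota$.

For the last term of (8), let $\gamma_j=\|A_iy_j\|^2+\|A_i^\top x_j\|^2\le\rho^2P_j$. We have $B(g_i)_{jj}=\|A_iy_j\|^2-\|A_i^\top x_j\|^2$, so (4) gives
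$$s_jB(g_i)_{jj}=-|s_j|\gamma_j+O(\bar sN).$$
Since $\bar s\le C_\varepsilon S/\varrho$, we have $\bar sN\le\varepsilon S$. Moreover
$$(\bar s-|s_j|)|\lambda_j|\le\varepsilon|\lambda_j|\log\frac{\max_l|\lambda_l|}{|\lambda_j|}\le\varepsilon S.$$
The last term of (8) is thus $-2\bar sq+O(\varepsilon q)$. $\square$

We now build the Lyapunov functions. Let $\gamma_*=(4-\iota)/2$.

**Lemma 7.** (a) *If $0<\gamma<\gamma_*$ and $\varepsilon$ is small, then $\mathbb E\Delta(R^\gamma)\le C\alpha^2$ at large regular times.*

(b) *Let $\gamma>\max\{\gamma_*,0\}$ and $s,\delta>0$. There is $c>0$ such that, for large $T$, some function $V_T$ with $|V_T|\le T^\delta(1+S)^\gamma$ satisfies*
$$\mathbb E\Delta V_T\ge\alpha^2\big(\mathbf 1_{\{S\ge s\}}-T^{-c}\big)\quad\text{at all regular }t\in[T,2T].$$

*Proof.* (a) For $S\ge L/\varepsilon$, Lemma 6 gives
$$\mathbb E\Delta(R^\gamma)\le\gamma\alpha^2qR^{\gamma-1}(\iota-4+2\gamma+C\varepsilon)+\tilde O(\alpha^3R^\gamma)\le0 .$$
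For smaller $S$ the drift is $O(\alpha^2)$.

(b) We may decrease $\gamma$, as long as $\gamma>0$ and $\iota-4+2\gamma>0$.

*Case $\iota\ge3$.* Take $\gamma<1$. Let $\omega=R-L-H\in[0,2R]$. For constants $K_2,\eta$ to be chosen, take $\varepsilon=\eta^2$ and
$$V=V_1+K_2V_2,\qquad V_1=R^\gamma/\gamma-\omega R^{\gamma-1},\qquad V_2=-(\omega+\eta R)^\gamma .$$
Since $V$ decreases in $\omega$, replacing $\Delta\omega$ by the larger $\Delta R-\xi$ gives a lower bound. By Lemmas 3 and 6 and Taylor's formula,
$$\mathbb E\Delta V\ge\alpha^2q\,\mathcal AV-\tilde O(\alpha^3R^\gamma),$$
where
$$\mathcal A=\delta_R\partial_R+\delta_\omega\partial_\omega+2\big(S\,\partial_{RR}+2\omega\,\partial_{R\omega}+2\omega\,\partial_{\omega\omega}\big),\qquad\delta_\omega=\delta_R-(\iota-2)\le C\varepsilon,$$
up to errors $O(\varepsilon R)$ in the three second order coefficients. Using $S\le(1+\varepsilon)R$,
$$\mathcal AV_1\ge R^{\gamma-1}\big(\iota-4+2\gamma-C\omega/R-C\varepsilon\big).$$
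With $y=\omega+\eta R\in[\eta R,3R]$,
$$\mathcal AV_2\ge\gamma y^{\gamma-1}\Big(-C\eta+2(1-\gamma)\frac{2\omega-C\eta^2R}{y}\Big)\ge R^{\gamma-1}\big(c\,\omega/R-C\eta^\gamma\big).$$
These constants do not depend on $\eta$. Choosing first $K_2$ large and then $\eta$ small gives $\mathcal AV\ge cR^{\gamma-1}$. The drift of $V$ is then at least $c\alpha^2$ if $S\ge s$, and at least $-\tilde O(\alpha^3)$ otherwise. A constant multiple of $V$ serves as $V_T$.

*Case $\iota\le2$.* Here $\gamma>1$. Let $\sigma=T^{-\delta'}$ with $\delta'\in(0,p/4)$ small, and put
$$\Psi(x)=\int_0^x\big(u+\sqrt{u^2+\sigma^2}\big)^{\gamma-1}du .$$
We have $|H|\le S$ and $\xi=o(S+\sigma)$. So between $H$ and $H+\xi$ the derivative of $\log\Psi'$ is at least a number $\nu=(1-o(1))(\gamma-1)/(S+\sigma)$. This gives $\Delta\Psi(H)\ge\Psi'(H)(\exp(\nu\xi)-1)/\nu$, and by Lemma 3
$$\mathbb E\Delta\Psi(H)\ge\Psi'(H)\Big\{\alpha^2q\Big[\iota-2+\frac{2(\gamma-1)S}{S+\sigma}-o(1)\Big]-\tilde O\Big(\frac{\alpha^3(1+S)}\sigma\Big)\Big\}.$$
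For a large constant $K_3$, this is at least $c\alpha^2S\Psi'(H)$ when $S\ge K_3\sigma$, and at least $-C\alpha^2\sigma^\gamma$ otherwise.

If $\iota\in\{1,2\}$, take $\gamma<2$. For $S\ge s$ we have
$$S\Psi'(H)\ge S\big(\sigma^2/(3S)\big)^{\gamma-1}\ge c\,\sigma^{2\gamma-2},$$
so $V_T=C\sigma^{2-2\gamma}\Psi(H)$ works.

If $\iota=0$, then $r=1$ and both $H=B$ and $H=-B$ are admissible choices. One of $\Psi'(\pm B)$ is at least $\sigma^{\gamma-1}$, so $V_T=C\sigma^{1-\gamma}(\Psi(B)+\Psi(-B))$ works. $\square$

The noise degenerates at the origin, so we must check that the iterates do not linger there. This is the only use of Assumption 2.

**Lemma 8.** *There are $s_*,C>0$ with the following properties.*

(a) *Suppose $t$ is large and $S_t<s_*$. With conditional probability at least $1/(C\log^2t)$, the next time with $S\ge4s_*$ comes within $C\log t/\alpha_t$ steps, and $\|\nabla e\|\ge1/C$ at that time.*

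(b) *W.h.p., at least $T/\log^CT$ times $t\in[T,2T)$ have $S_t\ge s_*/2$.*

*Proof.* Choose $s_*$ so that $F(w;i)=|b_i|-\frac12\operatorname{sign}(b_i)\langle w,\Gamma_iw\rangle$ whenever $S\le9s_*$. The matrix $\bar\Gamma=\frac1m\sum\operatorname{sign}(b_i)\Gamma_i$ is nonzero and has symmetric spectrum. Let $\kappa=\|\bar\Gamma\|_{\rm op}$, and take $v$ with $\|v\|=1$ and $\bar\Gamma v=\kappa v$.

Run the algorithm from $w_t$ on these quadratics, without skipping, for $n=\lceil C_1\log t/\alpha\rceil$ steps, where $\alpha=\alpha_t$. W.h.p. this run agrees with the true one until $S\ge4s_*$. Its steps are
$$D=\alpha_j\operatorname{sign}(b_i)\big(\langle\Gamma_i\tilde w,Z_2\rangle+\tfrac12\alpha_j^3\langle Z_2,\Gamma_iZ_2\rangle\big)Z_2 .$$
With $Q=S+\alpha^4$, Gaussian moments give
$$\mathbb ED=\alpha_j\bar\Gamma w_j,\qquad\operatorname{Var}\langle v,D\rangle\ge c\alpha^2Q_j,\qquad\mathbb E\|D\|^4\le C\alpha^4Q_j^2,$$
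$$\mathbb EQ_{j+1}\ge(1-\kappa\alpha_j)^2Q_j,\qquad\mathbb EQ_{j+1}^2\le(1+\kappa\alpha_j)^4(1+C\alpha^2)Q_j^2 .$$

Let $\Pi_j=\prod_{t\le l<j}(1+\kappa\alpha_l)$. Then $M_j=\langle v,w_j\rangle/\Pi_j$ is a martingale. Its first $\lfloor1/\alpha\rfloor$ increments give $\mathbb EM_{t+n}^2\ge M_t^2+c\alpha Q_t$. All its increments have $L^4$ norm $O(\alpha\sqrt{Q_t})$, so Burkholder's inequality gives
$$(\mathbb EM_{t+n}^4)^{1/2}\le C(M_t^2+n\alpha^2Q_t)\le C\log t\cdot\mathbb EM_{t+n}^2 .$$
By the Paley–Zygmund inequality, $M_{t+n}^2\ge c\alpha^5$ with probability at least $c/\log^2t$. If $C_1$ is large, this forces $S_{t+n}\ge c\alpha^5\Pi_{t+n}^2>4s_*$.

Until $S$ reaches $4s_*$, the component of $w$ in $\ker\bar\Gamma$ moves w.h.p. by $\tilde O(\sqrt\alpha)$, by Azuma's inequality. The hitting point therefore lies in the compact set
$$\{S\le5s_*,\ \operatorname{dist}(w,\ker\bar\Gamma)^2\ge s_*\}.$$
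This set contains no critical point of $f$, hence no zero of the continuous map $\nabla e$. This proves (a).

For (b), split $[T,2T)$ into intervals of length $\lceil\log^6T/\alpha_T\rceil$. By repeated use of (a), w.h.p. the first half of each contains a time with $S\ge s_*$. By Lemma 1(a), $S\ge s_*/2$ for the next $1/\tilde O(\alpha_T)$ steps. $\square$

The main result follows from these lemmas.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $w_1$, $a>0$ and $p\in(0,1)$, the iterates of Algorithm 1 satisfy the following almost surely.*

(i) *The sequence $(w_t)$ is bounded if $p>1/2$ and unbounded if $p\le1/2$.*

(ii) *Let $p<1/2$. Put $\Theta=2(1-2p)/(4-\iota)$ if $\iota<4$, and $\Theta=\infty$ otherwise. Then*
$$\lim_{T\to\infty}\frac{\log\max_{t\le T}\|w_t\|^2}{\log T}=\Theta,\qquad\lim_{T\to\infty}\frac{\log\max_{t\le T}(1+f(w_t))}{\log T}=\max\{\Theta-p,0\}.$$

(iii) *If $p>p_*$, then $\sup_tf(w_t)<\infty$ and $\mathcal E_T\to0$. If $p<p_*$, then $\sup_tf(w_t)=\infty$, and if also $\iota\ge4$ then $\mathcal E_T\to\infty$.*

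*Proof.* **Upper bounds.** Condition on the past at a large time $t_1$, and stop at the first irregular time from then on. By Lemma 5, the probability of ever stopping tends to zero as $t_1\to\infty$.

If $p>1/2$, Lemma 6 gives $\mathbb E\Delta R\le C\alpha^2R$. Since $\sum\alpha_t^2<\infty$, the supermartingale convergence theorem shows that $R$, and hence $S$, is bounded.

Let $p\le1/2$, $\iota<4$ and $0<\gamma<\gamma_*$. By Lemma 7(a), $R_t^\gamma+C\sum_{t\le j\le T}\alpha_j^2$ is a nonnegative supermartingale. So for $\delta>0$,
$$\mathbb P\Big(\max_{t_1\le t\le T}R_t^\gamma\ge T^{1-2p+\delta}\Big)=\tilde O(T^{-\delta}).$$
Apply Borel–Cantelli along powers of two, and let $\gamma\uparrow\gamma_*$ and $\delta\downarrow0$. This gives $S_t\le t^{\Theta+o(1)}$, where $\Theta=0$ if $p=1/2$. Together with Lemma 5, we have both upper bounds in (ii).

**The case $p>p_*$.** For $\iota<4$ and $p\le1/2$, the condition $p>p_*$ is equivalent to $\Theta<p$. Thus in all cases $\alpha_t(1+S_t)=O(t^{-c})$ for some $c>0$, and $f(w_t)$ is bounded by Lemma 5.

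Put $\Lambda_t=\sum_{j\le t}\alpha_j$. Lemma 4 with $\tau=\tau'=1/(2\rho)$ gives
$$\mathbb E\,\frac{e(w_{t+1})}{\Lambda_{t+1}}\le\frac{e(w_t)}{\Lambda_t}-\frac{\alpha_t\|\nabla e(w_t)\|^2}{8\Lambda_t}+\frac{\tilde O(\alpha_t^2(1+S_t))}{\Lambda_t}.$$
The last terms are almost surely summable, because $\alpha_t/\Lambda_t=O(1/t)$. As $e\ge0$, the Robbins–Siegmund theorem [13] shows that the subtracted terms are summable too. Kronecker's lemma yields $\mathcal E_T\to0$.

**Lower bounds for $p<1/2$.** Fix $0<\theta<\Theta$. Choose $\gamma>\max\{\gamma_*,0\}$ and $\delta>0$ with $\gamma\theta+\delta<1-2p$. Let $T'$ be the first time in $[T,2T]$ that is irregular or has $S>T^\theta$, or $2T$ if there is none. Lemma 7(b) with $s=s_*/2$ gives
$$\mathbb E\sum_{T\le t<T'}\alpha_t^2\mathbf 1_{\{S_t\ge s_*/2\}}\le CT^{\gamma\theta+\delta}+CT^{1-2p-c}.$$
By Lemma 8(b), on $\{T'=2T\}$ the sum is w.h.p. at least $T^{1-2p}/\tilde O(1)$. Hence $\mathbb P(T'=2T)=O(T^{-c'})$ for some $c'>0$. Almost surely, then, for every large power of two $T$ there is $t\in[T,2T]$ with $S_t>T^\theta$. This proves the first limit in (ii).

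In the next $\lceil\log^2T\rceil$ steps, $S$ changes by a factor $1+o(1)$. At each of them, with conditional probability at least $c$, we have $\|g_i\|^2\ge\mu^2S$, $|\zeta|\ge1$ and $|h|=\alpha\|g_i\||\zeta|$, in the notation of Lemma 1. On this event
$$|\Delta c_i|=\alpha\|g_i\|^2\zeta^2+\tilde O(\alpha^2S)\ge\tfrac12\mu^2\alpha S .$$
Also $f(w_t)+f(w_{t+1})\ge|\Delta c_i|/m$. So almost surely, for every large power of two $T$, some $t\in[T,3T]$ satisfies

$$
S_t\ge T^\theta/2\qquad\text{and}\qquad f(w_t)\ge c\alpha_tS_t . \tag{9}
$$

This proves the second limit in (ii), and $\sup_t f(w_t)=\infty$ for $p<p_*$.

Next let $\hat w=(\hat X;\hat Y)$ be the proximal point of $w$, so that $\nabla e(w)=2\rho(w-\hat w)\in\partial f(\hat w)$. The function $f(\,\cdot\,;\hat Y)$ is convex and equals $f(0)$ at zero. Hence $f(\hat w)\le f(0)+\|\hat w\|\|\nabla e(w)\|$. Since $\|\hat w\|=O(1+\sqrt S)$, the local Lipschitz bound for $f$ gives
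$$f(w)\le f(0)+C(1+\sqrt S)\|\nabla e(w)\|.$$
If $\theta>p$, the times in (9) therefore have $\|\nabla e(w_t)\|^2\ge cT^{\theta-2p}$. When $\iota\ge4$ we may take $\theta$ arbitrarily large, so $\mathcal E_T\to\infty$.

**The case $p=1/2$.** Fix $\Lambda>6s_*$, start at a large time, and stop when $S>\Lambda$. All sums below run up to this stop. Lemma 4 gives
$$\mathbb E\sum_{t\le3T}\alpha_t\|\nabla e(w_t)\|^2=\tilde O(1).$$

Cover the times in $[T,2T]$ with $S_t<s_*$ by disjoint intervals. Each starts at the first such time $t$ not yet covered and has length $2C\log t/\alpha_t$, with $C$ from Lemma 8. Since $\nabla e$ is Lipschitz, Lemmas 8(a) and 1(a) show that each interval contributes at least $1/\tilde O(1)$ to the last sum, in conditional expectation. The expected number of intervals is thus $\tilde O(1)$, and their expected total length is $\tilde O(\sqrt T)$. Summing over powers of two,
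$$\mathbb E\sum_t\alpha_t^2\mathbf 1_{\{S_t<s_*\}}<\infty .$$

Let $V=\exp(K_4\operatorname{tr}B)$. By Lemma 1,
$$\mathbb E\Delta V=V\big[\alpha^2q\,(2K_4^2S+O(K_4))+\tilde O(\alpha^3)\big].$$
For large $K_4$ this is at least $c\alpha^2$ when $S\ge s_*$, and at least $-C\alpha^2$ otherwise. As $V$ is bounded up to the stop, we get $\mathbb E\sum_t\alpha_t^2<\infty$. The full series diverges, so the stop occurs almost surely. Since $\Lambda$ is arbitrary, (i) is proved. $\square$

## 4 Test Problem and Comparison

The blind deconvolution tests in [9] have $r=1$, $d_1=d_2=d$, $m=3d$ and $A_i=u_iv_i^\top$ with Gaussian $u_i,v_i$. The data are $b_i=\langle u_i,\bar x\rangle\langle v_i,\bar y\rangle$ for nonzero signals $\bar x,\bar y$.

Both of our assumptions hold almost surely. A nonzero $x$ is orthogonal to at most $d_1-1$ of the $u_i$, and likewise for $y$. Assumption 1 thus follows by compactness whenever $m\ge d_1+d_2-1$. Assumption 2 follows from $\sum_i\operatorname{sign}(b_i)\bar x^\top A_i\bar y=\sum_i|b_i|$.

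The critical exponent for these instances is therefore $1/4$. With $p=1/5$, for example, the largest objective value up to time $T$ is $T^{1/10+o(1)}$. Lengthening one signal by four coordinates makes this growth superpolynomial for every $p<1/2$. These statements are asymptotic and do not conflict with the finite runs with small steps reported in [9].

Two related methods are stable for all $p$.

**Proposition 1.** *Under Assumption 1, for every $w_1$, $a>0$ and $p\in(0,1)$, the following methods have almost surely bounded iterates:*

(a) *the stochastic subgradient method $w_{t+1}=w_t-\alpha_t\operatorname{sign}(c_i(w_t))\,g_i$, with $\operatorname{sign}0=1$, for which also $\mathcal E_T\to0$;*

(b) *Algorithm 1 with rebalancing, in which after each step $w$ is replaced by $(Q_1\Sigma^{1/2};Q_2\Sigma^{1/2})$, where $XY^\top=Q_1\Sigma Q_2^\top$ is a singular value decomposition with $\Sigma\in\mathbb R^{r\times r}$.*

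*Proof.* (a) Parts (a) and (b) of Lemma 1 hold for this method, and $\Delta B=\alpha^2B(g_i)$ by (3). The proofs of Lemmas 4 and 5 therefore apply unchanged. By (4) and Assumption 1,
$$\mathbb E\langle B,B(g_i)\rangle\le-\mu^2\|B\|^2+\rho^2\|B\|N .$$
So at large regular times with $\|B\|$ above a large constant, $\Delta\log\|B\|$ is $O(\alpha^2)$ and has mean at most $-c\alpha^2$.

Start at time $t$, and stop on falling below that constant or at an irregular time. By (5), the probability that $\log\|B\|$ gains $1$ before the stop is at most $\exp(-c/\alpha_t^2)$. These probabilities are summable, so $B$ is bounded, and so is $S$ by Lemma 5. Then $\mathcal E_T\to0$ as in Theorem 1.

(b) Rebalancing gives $B=0$ and $S=N=2\|XY^\top\|_*$, and it does not increase $S$. Adding Lemma 1(b) for $z=(0;Y)$ and $z=(X;0)$ gives (7) again. The first part of the proof of Lemma 5, with $\beta\equiv1$, then bounds $S$. $\square$

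Rebalancing needs no extra function evaluations.

## 5 Conclusion

We determined the critical stepsize decay and the exact growth exponents of the two point method on robust low rank recovery, for all ranks and dimensions. The noise of the estimate moves the factors along directions in which the objective is constant. The resulting imbalance enlarges the effective step until the objective itself grows. This does not happen for the stochastic subgradient method, and rebalancing prevents it.

We have not decided whether the objective values are bounded at $p=p_*$ exactly, nor whether they converge for $p_*<p\le1/2$.
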